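# EXACT SOLUTION OF THE CONSECUTIVE ONES MATRIX AUGMENTATION PROBLEM FOR ALMOST ALL SQUARE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm that solves the NP-complete CONSECUTIVE ONES MATRIX AUGMENTATION problem exactly for almost all square $\{0,1\}$-matrices. More generally, it succeeds with probability tending to 1 on random matrices of any fixed rational density and bounded aspect ratio. The same method finds an ordering of minimum profile, and hence a minimum interval completion, for almost every graph. The algorithm cannot tell when it has succeeded. This is unavoidable if learning parity with constant noise in dimension $d$ is impossible in time $2^{O(\sqrt d)}$: under that assumption, no algorithm that is always optimal stops in polynomial time on half of the square matrices.

**Key words.** consecutive ones property, matrix storage schemes, profile minimization, random matrices, average-case complexity, learning parity with noise

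A simple way to store a matrix is to keep, for every row, only the segment from its first to its last nonzero element. Veldhorst [22] called this the *rowmat* data structure and asked how to permute the columns so that the segments contain as few zeros as possible. This is the CONSECUTIVE ONES MATRIX AUGMENTATION problem, which is NP-complete [8].

He listed three ways around the NP-completeness: special classes of matrices, approximation algorithms, and "usually efficient" algorithms, which always return an optimum and take polynomial time on most matrices. His paper deals with approximation. We take up the question of usually efficient algorithms, which to our knowledge has remained open.

Let the entries of a matrix be independent and equal to 1 with a fixed rational probability $p$, $0<p<1$. For $p=\frac12$ all matrices are equally likely. The answer depends on whether an occasional suboptimal output is tolerated.

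a) If it is, polynomial time suffices. For every fixed $K$, a polynomial time algorithm finds an exactly optimum column permutation of a large $m\times n$ matrix with probability at least $1-n^{-K}$, provided that $m/n$ and $n/m$ are bounded. This is our main theorem.

b) If it is not, time $n^{O(\log n)}$ suffices for almost all of these matrices. Polynomial time does not, even for square matrices, unless learning parity with constant noise can be done in time $2^{O(\sqrt d)}$.

The main theorem is asymptotic. We do not estimate the degree of the polynomial, and the theorem does not cover densities that tend to zero.

In § 1 we review earlier work and describe the unstored zeros by sequences of rows and columns. In § 2 we present the algorithms. In § 3 we prove the main theorem, and in § 4 the negative result. In § 5 we extend the main theorem to the profile of dense random symmetric matrices, and we give a conditional negative result for random matrices with at most four ones per row.

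## 1. Augmentation and staircases.

### 1.1. The problem and earlier work.

DEFINITION 1.1 (cf. [22]). Let $A$ be an $m\times n$ $\{0,1\}$-matrix. An entry is *stored* if it lies between the first and the last one of its row, both included. The number of stored entries is $store(A)$, and its minimum over all column permutations of $A$ is $optstore(A)$. A permutation that attains the minimum is *optimum*. We put $save(A)=mn-optstore(A)$.

Changing the stored zeros of an optimum permutation into ones gives a smallest augmentation with the consecutive ones property. Whether any change is needed can be decided in linear time [9].

*Approximation.* Veldhorst showed that on-line column insertion cannot approximate $optstore$ within a constant factor. With two ones in every row, $store$ is within a factor 2 of the cost of a linear arrangement of a graph. That problem has an $O(\sqrt{\log n})$-approximation [17], and Bonnet [7] proved that every constant factor is NP-hard. Thus Veldhorst's question about constant factors has a negative answer unless P = NP.

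*Random inputs.* For several layout problems on dense random graphs, all layouts have asymptotically the same cost [12]. Likewise, a ratio $1+o(1)$ is trivial for our matrices, and the difficulty lies in finding the exact optimum. Exact algorithms with good average behavior are known for other problems, such as knapsack [4] and partition problems with planted solutions [13]. Our inputs have no planted solution. Moreover, the optimum is built around all-zero submatrices of logarithmic order, as in Karp's problem of finding large cliques in random graphs [19]. We know of no earlier polynomial time algorithm that finds the optimum on these inputs, for either rowmat storage or profile.

*Ideas used.* Our search tree resembles Derrida's generalized random energy model [10] with decreasing variances. In such tree models, greedy search reaches the optimum to leading order [1]. We need the exact optimum, and our branches are dependent. Bounding the total departure from the greedy choice is the idea of limited discrepancy search [16]. For approximate optima of spin glasses, a conditional gap between finding and certifying appears in [20], [3]. Algorithms that may err and errorless algorithms are compared in [6].

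### 1.2. Staircases and chains.

A *line* is a row or a column. For a set $S$ of columns, $R(S)$ is the set of rows that are zero on all of $S$. For a set $T$ of rows, the set of columns $C(T)$ is defined in the same way.

DEFINITION 1.2. A *staircase* is a set $F$ of positions of zeros such that the sets $F[c]=\{r:(r,c)\in F\}$ are linearly ordered by inclusion. For two staircases let
$$val(F,F')=\sum_c\max(|F[c]|,|F'[c]|).$$

LEMMA 1.1. (i) *From two staircases one can compute, in polynomial time, a column permutation with at least $val(F,F')$ unstored entries.*

(ii) *If every two rows have a one in a common column, then $save(A)=\max val(F,F')$.*

*Proof.* (i) List first the columns with $|F[c]|\ge|F'[c]|$, by decreasing $|F[c]|$. Then list the others by increasing $|F'[c]|$. The positions of $F$ in the first group are leading zeros of their rows. Those of $F'$ in the second group are trailing zeros.

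(ii) In any permutation the stored segments intersect pairwise, so they have a column in common. The leading zeros form a staircase to the left of this column, and the trailing zeros form one to its right. □

DEFINITION 1.3. A *frame* consists of a sequence $c_1,c_2,\dots$ of distinct columns and a sequence $r_1,r_2,\dots$ of distinct rows that cross in zeros only. The lines $c_j$ and $r_j$ have *depth* $j$. We write
$$R_j=R(\{c_1,\dots,c_j\}),\qquad C_j=C(\{r_1,\dots,r_j\}),\qquad a_j=|R_j|,\qquad b_j=|C_j|,$$
so that $a_0=m$ and $b_0=n$. A *chain* of length $k$ is a frame $\gamma$ with $k$ columns and $k$ rows. It is *maximal* if it is not a prefix of a longer chain. We put
$$F(\gamma)=\bigcup_{j\le k}(R_j\times\{c_j\})\ \cup\ \bigcup_{j\le k}(\{r_j\}\times C_j).$$

Primes will refer to a second chain $\gamma'$, and $val(\gamma,\gamma')$ means $val(F(\gamma),F(\gamma'))$.

LEMMA 1.2. *Every $F(\gamma)$ is a staircase, and every staircase is contained in $F(\gamma)$ for a maximal chain $\gamma$. For chains $\gamma,\gamma'$ of length $k$,*
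$$|F(\gamma)|=\sum_{j=1}^k(a_j+b_j)-k^2,\qquad val(\gamma,\gamma')=|F(\gamma)|+|F(\gamma')|-I(\gamma,\gamma'),\tag{1}$$
*where*
$$I(\gamma,\gamma')=\sum_{i=1}^k|C_i\cap C_i'|+\sum_{j,l:\ c_j=c_l'}\bigl(\min(a_j,a_l')-k\bigr).\tag{2}$$
*All terms in* (2) *are nonnegative.*

*Proof.* Column $c_j$ meets $F(\gamma)$ in $R_j\supseteq\{r_1,\dots,r_k\}$. Any other column $c$ meets it in $\{r_1,\dots,r_i\}$, where $i$ is the largest index with $c\in C_i$. These sets are nested. The two unions that define $F(\gamma)$ overlap in a $k\times k$ square, which gives its size.

For $i\le k$, the columns with at least $i$ positions in $F(\gamma)$ are those of $C_i$. Only columns of $\gamma$ can have more than $k$ positions. Hence $\sum_c\min(|F(\gamma)[c]|,|F(\gamma')[c]|)$ equals (2), and (1) follows.

Given a staircase, sort the rows and columns so that it becomes a Ferrers diagram. Let $k$ be the side of the largest square in its corner. The first $k$ rows and columns form a chain $\gamma$. Every position of the diagram lies in one of these lines and belongs to $F(\gamma)$. Extending $\gamma$ can only enlarge $F(\gamma)$. □

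## 2. Two algorithms for random matrices.

Fix a rational $p\in(0,1)$ and constants $\kappa,K\ge1$, and let $q=1-p$. A *random matrix* is an $m\times n$ matrix, $n/\kappa\le m\le\kappa n$, whose entries are independent and equal to 1 with probability $p$.

Throughout, $n$ is sufficiently large. Implied constants may depend on $p,\kappa,K$ and on other parameters that are declared fixed. *With high probability* means with probability $1-O(n^{-K-1})$. Put
$$L=\ln n,\qquad s_j=nq^j .$$
Let $J_0<J_1<J$ be the largest indices $j$ for which $s_j$ is at least $e^{5\sqrt L}$, $e^{4\sqrt L}$ and $e^{\sqrt L}$, respectively. Then $J=O(L)$, and both $J_1-J_0$ and $J-J_1$ are $\Theta(\sqrt L)$. We will often use that $s_J$ exceeds every fixed power of $L$.

LEMMA 2.1. *There is a constant $H$ such that, with high probability, a random matrix has the following properties.*

(R1) *Every two rows have a one in a common column, and no chain is longer than $HL$.*

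(R2) *If $S$ is a set of $t$ columns and $T$ a set of $t$ rows, $t\le2J$, then $\bigl||R(S)|-mq^t\bigr|$ and $\bigl||C(T)|-s_t\bigr|$ are at most $H(\sqrt{s_t\,tL}+tL)$.*

(R3) *Let $T$ be a set of $t\le J$ rows, $r$ a row outside $T$, and $P$ a residue class modulo $f+1$, where $0\le f\le2J$. Then at least $s_t/(H(f+1))$ columns of $C(T)$ have their index in $P$ and a one in row $r$. The same holds with rows and columns interchanged.*

*Proof.* The first part of (R1) fails with probability at most $m^2(1-p^2)^n$. The expected number of chains of length $k$ is at most $(mn)^kq^{k^2}$, which gives the second part.

The quantities in (R2) are binomial. By Bernstein's inequality each violates its bound with probability at most $2e^{-\Omega(HtL)}$, and there are at most $m^t+n^t$ of them for each $t\ge1$.

In (R3) there are $e^{O(L^2)}$ binomial variables. Each has mean $\Omega(s_t/(f+1))$ and falls below half its mean with probability $e^{-\Omega(s_J/L)}$. □

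We call a matrix with these properties *regular*. In a regular matrix, a frame with at most $J$ lines of each kind can be continued by $\Omega(s_J)$ different columns, and likewise by $\Omega(s_J)$ different rows.

For two chains let $d_j$ be the number of distinct rows among $r_1,\dots,r_j,r_1',\dots,r_j'$. Thus $j\le d_j\le2j$. For $j\le J$, (R2) gives
$$a_j=mq^j+O(L\sqrt{s_j}),\qquad b_j=s_j+O(L\sqrt{s_j}),\qquad |C_j\cap C_j'|=s_{d_j}+O(L\sqrt{s_j}).\tag{3}$$

An *optimal pair* is a pair of maximal chains whose value is $save(A)$. By § 1.2 every regular matrix has one.

LEMMA 2.2. *Let $A$ be regular. The chains of an optimal pair have length at least $J$, and their prefixes $\gamma,\gamma'$ of length $J$ satisfy*
$$val(\gamma,\gamma')\ge save(A)-O(Ls_J).\tag{4}$$
*Moreover,*
$$save(A)\le\mu+O(L\sqrt n),\qquad\text{where}\quad\mu=\frac{2q(m+n)}p-\frac{nq^2}{1-q^2}.\tag{5}$$

*Proof.* A chain shorter than $J$ can be continued. By (R1), cutting a chain at depth $J$ removes at most $HL(a_J+b_J)$ positions from its staircase. This proves (4). For (5), substitute (3) in (1) and (2), use $s_{d_j}\ge s_{2j}$, and sum the geometric series. □

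ALGORITHM 1.

```
proc ALLCHAINS = (matrix A) matrix:
( if some two rows have no one in a common column
  then try all column permutations and return the best
  else list all chains by depth-first search;
       choose two listed chains of largest joint value;
       return the permutation of Lemma 1.1(i)
  fi )
```

PROPOSITION 2.3. ALLCHAINS *always returns an optimum column permutation. On a regular matrix it takes time $n^{O(\log n)}$.*

*Proof.* Use Lemmas 1.1 and 1.2, and (R1) for the time bound. □

To do better, we measure how far each line of a chain is from the greedy choice. There are $\Theta(s_j)$ choices for $c_j$. For each of them, $a_j-qa_{j-1}$ is roughly normal with variance $pmq^j$. The best choice should therefore lie about $u_j$ standard deviations above zero, where
$$u_j=\sqrt{2\ln s_j-\ln\ln s_j}.$$

DEFINITION 2.1. For $1\le j\le J$ let $\sigma_j=\sqrt{pmq^j}/u_j$ and $\tau_j=\sqrt{pnq^j}/u_j$. The *deficits* $v_j$ of $c_j$ and $w_j$ of $r_j$ are defined by
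$$a_j-qa_{j-1}=\sigma_j(u_j^2-v_j),\qquad b_j-qb_{j-1}=\tau_j(u_j^2-w_j).\tag{6}$$
For $k\le J$, $\|\gamma\|_k$ is the sum of $|v_j|+|w_j|$ over the depths $j\le k$ that occur in $\gamma$. The *weight* of $\gamma$ is $\|\gamma\|_{J_0}$.

The next algorithm uses two constants $W$ and $E$, to be chosen in § 3.

ALGORITHM 2.

```
proc NEARGREEDY = (matrix A) matrix:
( list := {the empty chain};
  while list contains an unprocessed chain γ
  do for every chain φ that extends γ by one column and one row
     do if weight(φ) ≤ W ln n then add φ to list fi od;
     if list has more than n^E members then return A fi
  od;
  choose two listed chains of largest joint value;
  return the permutation of Lemma 1.1(i) )
```

NEARGREEDY runs in polynomial time on every input. Unless it gives up, it lists all chains of weight at most $WL$, because extending a chain does not decrease its weight. Beyond depth $J_0$ the search is exhaustive. Exact real arithmetic is not needed: an error of 1 in the weights is absorbed by enlarging $W$ and $E$, and $J_0$ may be rounded either way.

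We now bound the length of the list. Call a frame *balanced* if it has at most $J$ lines of each kind and all the numbers $|a_j-mq^j|$ and $|b_j-s_j|$ are at most $L^2\sqrt{s_j}$. This property depends only on the entries in the lines of the frame. The deficits of a balanced frame are $O(L^{5/2})$, hence smaller than $L^3-1$ in absolute value. In a regular matrix, every frame with at most $J$ lines of each kind is balanced.

To *reveal* a line is to condition on all its entries. We will never condition on regularity.

LEMMA 2.4. *Suppose that a fixed set of $O(L)$ lines has been revealed, and that it includes the lines of a balanced frame with $l-1<J$ columns. For an unrevealed column $c$, let $v(c)$ be the value of $v_l$ given by* (6) *with $c_l=c$. Then the $v(c)$ are independent, and for integers $t$,*
$$\Pr(\lfloor v(c)\rfloor=t)=O(e^t/s_l)\quad\text{if }|t|\le L^3,\tag{7}$$
$$\Pr(\lfloor v(c)\rfloor=t)=\Omega(e^{t/2}/s_l)\quad\text{if }0\le t\le u_l^2-1.\tag{8}$$
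*The corresponding statement holds for rows.*

*Proof.* Different columns have independent unrevealed entries. Write $u,\sigma,s$ for $u_l,\sigma_l,s_l$. The number $a_l$ is a known term $O(L)$ plus a binomial variable with $a_{l-1}-O(L)$ trials and success probability $q$. Its mean is $qa_{l-1}+O(L)$, and its standard deviation is $\sigma u(1+O(L^2/\sqrt s))$.

A deficit $v=O(L^3)$ therefore corresponds to a standardized deviation whose square is $(u-v/u)^2+o(1)$. This deviation is $O(L^3)=o(s^{1/6})$, so the local de Moivre–Laplace theorem applies [15, Ch. VII]. An integer value of $a_l$ with deficit $v$ has probability
$$\Theta\!\left(\frac1{\sigma u}\exp\Bigl(-\frac{u^2}2+v-\frac{v^2}{2u^2}\Bigr)\right).$$
There are $\Theta(\sigma)$ integer values with $\lfloor v\rfloor=t$, and $e^{-u^2/2}=\Theta(u/s)$. Finally, $v-v^2/(2u^2)$ is always at most $v$, and it is at least $v/2$ for $0\le v\le u^2$. □

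The *type* of a chain of length $k\le J$ is the vector $\mathbf t=(\lfloor v_1\rfloor,\lfloor w_1\rfloor,\dots,\lfloor v_k\rfloor,\lfloor w_k\rfloor)$. Let $\Sigma\mathbf t$ be the sum of its coordinates and $|\mathbf t|$ the sum of their absolute values. For fixed $\varepsilon>0$,
$$\sum_{k\le J}\ \sum_{\mathbf t\in\mathbf Z^{2k}}e^{-\varepsilon|\mathbf t|}=e^{O(L)}.\tag{9}$$

COROLLARY 2.5. *The expected number of balanced chains of type $\mathbf t$ is at most $e^{\Sigma\mathbf t+O(L)}$.*

*Proof.* Sum over the tuples $c_1,r_1,c_2,r_2,\dots$, revealing the lines in this order. After a balanced prefix there are $O(s_l)$ choices for $c_l\in C_{l-1}$, and likewise for $r_l\in R_l$. By (7), a coordinate $t$ of the type multiplies the expected number of balanced prefixes by $O(e^t)$. There are $O(L)$ coordinates. □

PROPOSITION 2.6. *For fixed $W$ there is a constant $E$ such that, with high probability, at most $n^E$ chains have weight at most $WL$.*

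*Proof.* Such a chain of length at most $J_0$ has $|\mathbf t|=O(L)$. By Corollary 2.5 and (9), the expected number of balanced ones is $e^{O(L)}$.

Now reveal the lines of a balanced chain of length $J_0$. All further lines come from $R_{J_0}$ and $C_{J_0}$, which have at most $M=e^{O(\sqrt L)}$ elements. The entries in which further lines cross each other are unrevealed. The expected number of extensions is therefore at most
$$\sum_{i\ge0}M^{2i}q^{i^2}=e^{O(\ln^2M)}=e^{O(L)}.$$
Markov's inequality and Lemma 2.1 complete the proof. □

## 3. A positive result.

THEOREM 3.1. *Fix a rational $p\in(0,1)$ and $\kappa,K\ge1$. There are constants $W,E$ such that, for all sufficiently large $n$ and $n/\kappa\le m\le\kappa n$, the polynomial time algorithm* NEARGREEDY *returns an optimum column permutation of a random $m\times n$ matrix of density $p$ with probability at least $1-n^{-K}$.*

We have to show that the chains of an optimal pair have weight $O(L)$, which is a constant per depth on average. Lemma 3.2 says that no chain does much better than the greedy prediction. Lemmas 3.3–3.5 say that no tail of an optimal chain does much worse, since it could then be replaced.

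LEMMA 3.2. *Fix $\varepsilon>0$. With high probability, every chain $\gamma$ of length $k\le J$ satisfies*
$$\sum_{j\le k}(v_j+w_j)\ge-\varepsilon\|\gamma\|_k-O(L).$$

*Proof.* If the sum is less than $-\varepsilon\|\gamma\|_k-ML$, the type satisfies $\Sigma\mathbf t\le-\varepsilon|\mathbf t|-ML+2\varepsilon J$. By Corollary 2.5 and (9), the expected number of balanced chains of these types is $e^{O(L)-ML}$. Take a large constant $M$ and use Lemma 2.1. □

Put $\rho=q^{1/3}$. Since $u_j/u_{j+1}\to1$ uniformly for $j<J$, we have
$$\rho_j:=\sigma_{j+1}/\sigma_j=\tau_{j+1}/\tau_j\le\rho.$$
Also $\sigma_j/\tau_j$ lies between $1/\sqrt\kappa$ and $\sqrt\kappa$. Fix an integer $D$ such that
$$\delta:=\sqrt\kappa\,\rho^D\le(1-\rho)/8.$$

DEFINITION 3.1. Let $\gamma$ be a chain of length $J$, let $1\le j\le J_1$, and let $(g,h)$ be $(0,D)$ or $(D,0)$. A *$(g,h)$-detour of $\gamma$ at $j$* is a chain of length $J$ that begins with the columns $c_1,\dots,c_{j+g-1}$ and the rows $r_1,\dots,r_{j+h-1}$ of $\gamma$. Its other lines are *new*. It has *grade* $t\ge0$ if each new line of depth $l$ has deficit less than $t+l-j+1$.

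The next lemma is the main probabilistic step. We will seek the detours at different depths in disjoint parts of the matrix, which makes their grades independent.

LEMMA 3.3. *Fix $\varepsilon>0$. With high probability the following holds for all chains $\gamma,\gamma'$ of length $J$, all $k\le J_1$ and both choices of $(g,h)$. There are $(g,h)$-detours of $\gamma$ at $1,\dots,k$ whose new lines do not belong to $\gamma'$ and whose grades satisfy*
$$t_1+\dots+t_k\le\varepsilon\|\gamma\|_{k+D}+O(L).$$

*Proof.* Fix $k$, $(g,h)$, and sequences of $k+D$ columns and $k+D$ rows. Reveal these lines and suppose that they form a balanced chain $\gamma$. For $j\le k$ put
$$U_j=C_{j+h-1}\setminus C_{j+h},\qquad V_j=R_{j+g-1}\setminus R_{j+g}.$$
The $U_j$ are disjoint sets of columns and the $V_j$ are disjoint sets of rows. None of them contains a line of $\gamma$.

Fix also integers $f_j\ge0$ with $\sum f_j\le2J$, and a residue class $P_j$ modulo $f_j+1$ for each $j$. *Pool $j$* consists of the lines in $U_j$ and $V_j$ whose index lies in $P_j$.

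Start from the frame $(c_1,\dots,c_{j+g-1};\,r_1,\dots,r_{j+h-1})$ and fill its vacant places in the order $c_1,r_1,c_2,r_2,\dots,c_J,r_J$. A *$(j,t)$-path* is a balanced frame obtained after zero or more such steps, in which every added line comes from pool $j$ and has deficit less than $t+l-j+1$, where $l$ is its depth. When a place of depth $l$ is filled, between $l-1$ and $l+D$ lines of the other kind are present.

A *candidate* for the next place is an unused line of pool $j$, of the right kind, that crosses the frame in zeros only. A path is *stuck* if it has a next place, of depth $l$ say, such that

(i) there are at least $q^Ds_l/(2H(f_j+1))$ candidates, and

(ii) no candidate would have deficit less than $t+l-j+1$.

Let $t_j$ be the least integer $t$ with $0\le t<\lceil L^3\rceil$ for which no $(j,t)$-path is stuck. If there is none, let $t_j=\lceil L^3\rceil$.

*Claim* 1. If the matrix is regular, some $(j,t_j)$-path is a chain of length $J$.

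*Proof of Claim* 1. All frames concerned are balanced, so all deficits are less than $L^3$. Hence no $(j,t_j)$-path is stuck, even if $t_j=\lceil L^3\rceil$.

It remains to see that (i) always holds. For a column place, apply (R3) to the rows of the path and the row $r_{j+h}$ of $\gamma$, which is not among them. Then discard the at most $J$ columns already used. For a row place use the column $c_{j+g}$ of $\gamma$. Thus the places can be filled one after another.

*Claim* 2. Given the revealed lines, $t_1,\dots,t_k$ are independent.

*Proof of Claim* 2. Apart from revealed entries, $t_j$ depends only on the positions
$$(R_{j+g-1}\times U_j)\cup(V_j\times C_{j+h-1}).\tag{10}$$
This set is $(R_{j+g-1}\times C_{j+h-1})\setminus(R_{j+g}\times C_{j+h})$. These differences of nested rectangles are pairwise disjoint.

*Claim* 3. For fixed $\lambda>0$, the conditional expectation of $e^{\lambda t_j}$ is at most $e^{O(f_j+1)}$.

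*Proof of Claim* 3. If $t_j>t$, then $t\le L^3$ and some $(j,t)$-path is stuck. Consider a next place of depth $l=j+i$, and put $z=t+i$.

At most $2i+1$ places have been filled before it. As in Corollary 2.5, each of them multiplies the expected number of paths by $O(e^z)$, as we see by summing (7) over the permitted deficits. The expected number of paths that reach the place is therefore at most $e^{O((z+1)^2)}$.

Reveal the lines of one such path. This determines the candidates, and they are still unrevealed. Put $z'=\min(z,\lfloor u_l^2\rfloor-1)$. By (8) and independence, the path is stuck with probability at most
$$\exp\bigl(-\Omega(e^{z'/2})/(f_j+1)\bigr).$$
If $z'<z$, this is $\exp(-\Omega(s_J/L^2))$. Since $z=O(L^3)$, these cases contribute $o(1)$ to the first sum below. Each value of $z$ arises from at most $2(z+1)$ choices of $t$ and a place. Consequently
$$\mathbf E\,e^{\lambda t_j}\le1+\sum_te^{\lambda(t+1)}\Pr(t_j>t)\le2+\sum_{z\ge0}\exp\Bigl(O((z+1)^2)-\frac{\Omega(e^{z/2})}{f_j+1}\Bigr).$$
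For $z\ge4\ln(f_j+1)$ the negative term is $\Omega(e^{z/4})$, so these terms have a bounded sum. The other terms sum to $e^{O(\ln^2(f_j+2))}$. This proves Claim 3.

Take $\lambda=2/\varepsilon$. Since $\sum(f_j+1)=O(L)$, Claims 2 and 3 give
$$\Pr\Bigl(\sum t_j>\varepsilon\|\gamma\|_{k+D}+ML\ \Bigm|\ \text{the lines of }\gamma\Bigr)\le\exp\bigl(O(L)-2\|\gamma\|_{k+D}-\lambda ML\bigr).$$
There are at most $2^{3J}$ sequences $(f_j)$, and each admits $\prod(f_j+1)\le2^{2J}$ choices of residue classes. By Corollary 2.5 and (9), the expected sum of $e^{-2\|\gamma\|_{k+D}}$ over all balanced chains of length $k+D$ is $e^{O(L)}$. Hence, for a large constant $M$, with high probability $\sum t_j\le\varepsilon\|\gamma\|_{k+D}+ML$ holds for all choices simultaneously.

Suppose that this happens and that the matrix is regular. Given $\gamma$ and $\gamma'$ of length $J$, apply the construction to the prefix of $\gamma$ of length $k+D$. Let $f_j$ be the number of lines of $\gamma'$ in $U_j$ and $V_j$ together. Then $\sum f_j\le2J$, and some class $P_j$ modulo $f_j+1$ contains none of their indices. Claim 1 supplies the detours. □

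For the rest of this section, $A$ is regular and $\gamma,\gamma'$ are the prefixes of length $J$ of an optimal pair. The two staircases compete for columns through the term $I(\gamma,\gamma')$. We show next that this competition fades quickly with the depth.

LEMMA 3.4. *For $i\le J$ we have $s_{d_i}\le s_{2i}+O(L\sqrt{s_i}+Ls_J)$.*

*Proof.* If $d_i=2i$ there is nothing to prove. Otherwise let $j\le i$ be the last index with $d_j<d_{j-1}+2$.

Replace the lines of both chains from depth $j$ on by lines that differ from each other and from all the old ones. This is possible because each place offers $\Omega(s_J)$ choices. By (1) and (3), the sizes of the two staircases change by $O(L\sqrt{s_j})$. The second sum in (2) does not increase. No $d_l$ decreases, and $d_j$ increases by at least 1. By (3), the first sum in (2) therefore decreases by at least $ps_{d_j}-O(L\sqrt{s_j})$.

Now (4) gives $s_{d_j}=O(L\sqrt{s_j}+Ls_J)$. The lemma follows from $s_{d_i}=q^{2(i-j)}s_{d_j}$. □

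The total deficits of the tails of $\gamma$, each on its own scale, are
$$\alpha_j=\frac1{\sigma_j}\sum_{l=j}^J\sigma_lv_l,\qquad\beta_j=\frac1{\tau_j}\sum_{l=j}^J\tau_lw_l.$$

LEMMA 3.5. *If $\gamma$ has a $(0,D)$-detour at $j\le J_1$ of grade $t$ whose new lines do not belong to $\gamma'$, then*
$$\alpha_j\le\delta|\beta_{j+D}|+O\bigl(t+1+L\sqrt{jq^j}\bigr).\tag{11}$$
*For a $(D,0)$-detour the same holds with $\alpha$ and $\beta$ interchanged.*

*Proof.* Let $\gamma^*$ be the detour. We have
$$p\sum_{l=1}^Ja_l=\sum_{l=1}^J(a_l-qa_{l-1})+qm-qa_J,$$
and similarly for the $b_l$. By (1) and (6), for every chain of length $J$, $p$ times the size of its staircase is a fixed number minus $\sum_l(\sigma_lv_l+\tau_lw_l)$, up to an error $O(s_J)$.

The new lines of $\gamma^*$ contribute at most $\sum_{l\ge j}(\sigma_l+\tau_l)(t+l-j+1)=O(\sigma_j(t+1))$ to this sum. Since $\sigma_j=\Omega(\sqrt{s_j/L})$ and $s_J=O(s_j^{1/4})$, we also have $Ls_J=O(\sigma_j)$. Hence
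$$p\bigl(|F(\gamma^*)|-|F(\gamma)|\bigr)\ge\sigma_j\alpha_j+\tau_{j+D}\beta_{j+D}-O(\sigma_j(t+1)).\tag{12}$$
On the other hand, (1) and (4) give
$$|F(\gamma^*)|-|F(\gamma)|\le I(\gamma^*,\gamma')-I(\gamma,\gamma')+O(\sigma_j).\tag{13}$$

We estimate the right side. The new lines avoid $\gamma'$, so the second sum in (2) does not increase and no $d_i$ decreases. In the first sum the terms with $i<j$ do not change. By (R2), a term with $i\ge j$ increases by at most $O(\sqrt{s_{d_i}\,iL}+L^2)$. Lemma 3.4 gives $s_{d_i}\le s_{2i}+O(L\sqrt{s_j})$ for these $i$. Summing over them,
$$I(\gamma^*,\gamma')-I(\gamma,\gamma')\le O\bigl(\sqrt{s_{2j}\,jL}+L^{5/2}s_j^{1/4}\bigr)=\sigma_j\cdot O\bigl(L\sqrt{jq^j}+1\bigr).$$
Combine this with (12), (13) and $\tau_{j+D}\le\delta\sigma_j$ to obtain (11).

For a $(D,0)$-detour the main terms in (12) are $\tau_j\beta_j+\sigma_{j+D}\alpha_{j+D}$, and $\sigma_{j+D}\le\delta\tau_j$. The rest is unchanged. □

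*Proof of Theorem* 3.1. Let $\varepsilon=(1-\rho)/24$ and
$$\Phi_k=\sum_{j\le k}(|\alpha_j|+|\beta_j|).$$
For $j<J$ we have $v_j=\alpha_j-\rho_j\alpha_{j+1}$ and $w_j=\beta_j-\rho_j\beta_{j+1}$. Thus $\|\gamma\|_k\le2\Phi_{k+1}$, and it suffices to prove $\Phi_{J_0+1}=O(L)$.

Let $H_1$ be the constant implied in (11). Assume the conclusion of Lemma 3.2 for $\varepsilon$ and that of Lemma 3.3 for $\varepsilon/(2H_1)$. Let $k\le J_1$ and write $x^+=\max(x,0)$. Sum both forms of (11) over $j\le k$. Since $\sum_j\sqrt{jq^j}$ converges,
$$\sum_{j\le k}(\alpha_j^++\beta_j^+)\le\delta\Phi_{k+D}+\varepsilon\|\gamma\|_{k+D}+O(L)\le(\delta+2\varepsilon)\Phi_{k+D+1}+O(L).\tag{14}$$

Next,
$$\sum_{j\le k}v_j=\alpha_1+\sum_{j=2}^k(1-\rho_{j-1})\alpha_j-\rho_k\alpha_{k+1}.$$
The coefficients of $\alpha_1,\dots,\alpha_k$ lie in $[1-\rho,1]$. For such a coefficient $\nu$ and any real $x$ we have $\nu x\le2x^+-(1-\rho)|x|$. Treating the $w_j$ in the same way, we get
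$$\sum_{j\le k}(v_j+w_j)\le2\sum_{j\le k}(\alpha_j^++\beta_j^+)-(1-\rho)\Phi_k+(\Phi_{k+1}-\Phi_k).$$
By Lemma 3.2 the left side is at least $-2\varepsilon\Phi_{k+1}-O(L)$. Together with (14) this yields
$$(2-\rho)\Phi_k\le(1+2\delta+6\varepsilon)\Phi_{k+D+1}+O(L).$$
Since $2\delta+6\varepsilon\le(1-\rho)/2$, we conclude that
$$\Phi_k\le\frac{3-\rho}{4-2\rho}\,\Phi_{k+D+1}+O(L)\qquad(k\le J_1).\tag{15}$$

The factor in (15) is a constant less than 1, so we can iterate as in the hole-filling technique of analysis [23]. Starting from $k=J_0+1$, we may apply (15) $\Omega(\sqrt L)$ times. All deficits are at most $L^3$ in absolute value, so $\Phi_J=O(L^4)$. Therefore
$$\Phi_{J_0+1}\le e^{-\Omega(\sqrt L)}\,O(L^4)+O(L)=O(L).$$

The same argument applies to $\gamma'$. So there is a constant $W$ such that, with high probability, both chains of an optimal pair have weight at most $WL$. Choose $E$ by Proposition 2.6. Then with high probability NEARGREEDY does not give up, lists both chains, and returns an optimum permutation. The total failure probability is $O(n^{-K-1})\le n^{-K}$. □

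## 4. A negative result.

Call an algorithm, possibly randomized, *exact* if every column permutation it returns is optimum. ALLCHAINS is exact, whereas NEARGREEDY has no such guarantee. We now show that a fast exact algorithm would solve a standard hard problem of learning theory. Time bounds $T(n)$ are assumed to be time constructible.

DEFINITION 4.1. Let $\eta\in(0,\frac12)$ be rational. A *noisy parity sample* for a secret $z\in\mathbf F_2^d$ is a pair $(y,\langle y,z\rangle+e)$, where $y$ is uniform in $\mathbf F_2^d$ and the independent bit $e$ is 1 with probability $\eta$. The problem $\mathrm{LPN}_\eta$ is to decide, with success probability at least $\frac23$ in either case, whether a source of independent samples is of this kind, for a uniform secret, or produces uniform pairs.

The fastest algorithm we know of takes time $2^{O(d/\log d)}$ [5]. The assumption that time $2^{O(\sqrt d)}$ does not suffice has been used in cryptography [25].

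THEOREM 4.1. *Fix rational $p\in(0,1)$ and $\eta\in(0,\frac12)$. Suppose that, for all large $n$, an exact algorithm stops within $T(n)$ steps with probability at least $\frac12$ on a random $n\times n$ matrix of density $p$. Then $\mathrm{LPN}_\eta$ in dimension $d$ can be solved in time polynomial in $n+T(n)$, where $n=2^{\Theta(\sqrt d)}$.*

It is standard that noisy matrices of low rank look random if LPN is hard. We show that they nevertheless allow more zeros to be left unstored. Let $\mu$ be as in (5), with $m=n$.

LEMMA 4.2. *Fix $0<\zeta<\min(p,q)$. There is a constant $c_0>0$ for which the following holds whenever $d=\Omega(L^2)$ and $d\le c_0L^2$. Give all rows $r$ and columns $c$ independent uniform vectors $y_r,z_c\in\mathbf F_2^d$. Given these, let the entries of the $n\times n$ matrix $A$ be independent, with entry $(r,c)$ equal to zero with probability $q+\zeta(-1)^{\langle y_r,z_c\rangle}$. Then $save(A)\ge\mu+\frac12n^{3/4}$ with probability $1-o(1)$.*

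*Proof.* Put
$$t=\Bigl\lfloor\frac L{4\ln(1/\zeta)}\Bigr\rfloor,\qquad k=\Bigl\lceil\frac L{3\ln(1/q)}\Bigr\rceil.$$
Then $t\le k$, $\zeta^t\ge n^{-1/4}$ and $s_k=\Theta(n^{2/3})$.

Given only the column vectors, the rows are independent. Expanding a product and averaging over $y_r$ shows that a row lies in $R(S)$ with probability
$$\pi(S)=\sum_{S'\subseteq S,\ \sum_{c\in S'}z_c=0}q^{|S|-|S'|}\zeta^{|S'|}\ \ge\ q^{|S|}.$$
Equality holds if the vectors of $S$ are linearly independent. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all sets $S$ of at most $2k$ columns satisfy $|R(S)|=n\pi(S)+O(L\sqrt n)$. By symmetry the corresponding statement holds for sets of rows.

Let $h=\lceil L\rceil$. The probability that the span of the vectors of at most $2k$ rows contains the vectors of $h$ other rows is at most $(2k+1)n^{2k+h}2^{(2k-d)h}=o(1)$. Assume that none of these exceptional events occurs.

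For small $c_0$ we have $\binom n{\lfloor t/2\rfloor}>2^d$. Two different sets of $\lfloor t/2\rfloor$ columns then have the same vector sum. Their symmetric difference $S_0$ is nonempty, has at most $t$ elements, and has sum zero. Hence
$$\pi(S_0)\ge q^{|S_0|}+n^{-1/4}.$$

Choose distinct columns $c_1,\dots,c_k,c_1',\dots,c_k'$, beginning with those of $S_0$. The sets $R_k$ and $R_k'$ have $\Omega(n^{2/3})$ elements. We can therefore choose, one at a time, rows $r_1,\dots,r_k\in R_k$ and $r_1',\dots,r_k'\in R_k'$ whose $2k$ vectors are linearly independent.

This gives two chains without a common line. Up to errors $O(L\sqrt n)$, they satisfy $a_j,a_j'\ge s_j$, $b_j=b_j'=s_j$ and $|C_j\cap C_j'|=s_{2j}$. For $j=|S_0|$ the lower bound on $a_j$ is larger by $n^{3/4}$. By (1) and (2),
$$val(\gamma,\gamma')\ge\sum_{j=1}^k(4s_j-s_{2j})+n^{3/4}-O(L^2\sqrt n)=\mu+n^{3/4}-O(n^{2/3}).$$
Now apply Lemma 1.1(i). □

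*Proof of Theorem* 4.1. Put $\theta=\min(p,q)$ and $\zeta=\theta(1-2\eta)$. Choose $n=2^{\Theta(\sqrt d)}$ so that $d\le c_0L^2$.

Consider the following test on an $n\times n$ matrix $Y$ over $\mathbf F_2$. Form $A$ by making each entry $(r,c)$ zero independently with probability $q+\theta(-1)^{Y_{rc}}$. Accept if the exact algorithm stops on $A$ within $T(n)$ steps and its output has fewer than $\mu+n^{0.7}$ unstored entries.

If $Y$ is uniform, then $A$ is a random matrix. By (5), the test accepts with probability at least $\frac12-o(1)$. If $Y_{rc}=\langle y_r,z_c\rangle+e_{rc}$ with independent noise of rate $\eta$, then $A$ has the distribution of Lemma 4.2. Since the algorithm is exact, the test accepts with probability $o(1)$.

Now take $n$ samples from the unknown source and use their vectors as the $y_r$. Choose $i$ uniformly in $\{1,\dots,n\}$ and put the bits of the samples in column $i$ of $Y$. Fill the earlier columns with noisy parities for fresh uniform secrets, and the later columns with uniform bits. By telescoping over $i$, the acceptance probabilities for the two sources differ by at least $1/(3n)$.

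Repeat this $O(n^2)$ times with fresh samples. In each repetition add $\langle y,z'\rangle$ to the bits, for a fresh uniform $z'$, so that the repetitions are independent. Comparing the frequency of acceptance with the frequency on uniform samples of our own solves $\mathrm{LPN}_\eta$. □

COROLLARY 4.3. *If $\mathrm{LPN}_\eta$ cannot be solved in time $2^{O(\sqrt d)}$ for some fixed $\eta$, then no exact algorithm stops in polynomial time on half of the $n\times n$ matrices for all large $n$.*

An exact algorithm with $T(n)=n^{o(\log n/\log\log n)}$ would even solve LPN in time $2^{o(d/\log d)}$. Unless the bound of [5] can be improved in this way, the exponent in Proposition 2.3 is optimal up to a factor $O(\log\log n)$.

Under the assumption of Corollary 4.3, Theorem 3.1 also fails to extend to random perturbations of arbitrary matrices.

COROLLARY 4.4. *Suppose that a polynomial time algorithm has the following property for every large square matrix: after each entry is flipped independently with probability $\eta$, it finds an optimum permutation of the resulting matrix with probability at least $\frac12$. Then $\mathrm{LPN}_\eta$ can be solved in time $2^{O(\sqrt d)}$.*

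*Proof.* Take $p=\frac12$ in the preceding proof, so that $A=Y$. Accept if the output has at least $\mu+n^{0.7}$ unstored entries. For uniform $Y$ this has probability $o(1)$. In the other case $Y$ is a perturbation of $(\langle y_r,z_c\rangle)$, and the probability is at least $\frac12-o(1)$. Continue as before. □

## 5. Extensions to other classes of matrices.

### 5.1. Symmetric matrices and the profile.

The scheme of Jennings [18] stores each row of a symmetric matrix from its first nonzero element to the diagonal. Let $A$ be the adjacency matrix of a graph, with ones on the diagonal. The *profile* of a vertex ordering is the number of stored entries strictly below the diagonal.

An ordering of minimum profile gives an interval supergraph with the fewest edges, and finding one is NP-hard (cf. [11]). The best worst-case time we know of is $2^{n/(\log n)^{1/2-o(1)}}$ [21]. A related NP-hard problem is *chain completion* [24]: add the fewest edges between the sides of a bipartite graph so that the neighborhoods on one side become nested.

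THEOREM 5.1. *Fix a rational $p\in(0,1)$ and $\kappa,K\ge1$. There are deterministic polynomial time algorithms that, for large $n$ and with probability at least $1-n^{-K}$, find*

(i) *a minimum chain completion of a random bipartite graph with edge probability $p$ and sides of sizes $m$ and $n$, where $n/\kappa\le m\le\kappa n$;*

(ii) *an ordering of minimum profile of the random graph $G(n,p)$.*

*Proof.* Both problems ask for a single staircase of maximum size. In (i), the zeros that remain must form a staircase. In (ii), the profile is $\binom n2$ minus the number of leading zeros. The leading zeros form a staircase, and any staircase $F$ consists of leading zeros once the columns are sorted by decreasing $|F[c]|$. We therefore run NEARGREEDY and select the listed chain with the largest staircase.

For (i), repeat § 3 without $\gamma'$. The term $I$ and Lemma 3.4 disappear, all $f_j$ are zero, and (4) now says that $|F(\gamma)|$ is within $O(Ls_J)$ of the maximum.

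For (ii) we must in addition account for the symmetry of $A$. Three changes are needed.

*Revealing lines.* We reveal the row and the column of a vertex together. Since the diagonal consists of ones, the lines of a frame belong to distinct vertices. Hence $i$ further rows and $i$ further columns still cross in $i^2$ independent entries. The variables in (R2) are binomial with $n-t$ trials, which changes their means by at most $t$.

For an unrevealed vertex $c$, the number $a_l$ still has the form used in Lemma 2.4, so (7) and (8) hold. The $v(c)$ remain independent for vertices $c\notin R_{l-1}$. The corresponding statement holds for rows outside $C_{l-1}$. Corollary 2.5, Proposition 2.6 and Lemma 3.2 do not use this independence, and their proofs stand.

*Detours at $j\ge2$.* Remove from $U_j$ the vertices of $R_1$, and from $V_j$ those of $C_1$. Then
$$U_j\subseteq C_1\setminus R_1,\qquad V_j\subseteq R_1\setminus C_1.$$
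These two sets are disjoint and contain no vertex of $\gamma$. So the candidates are unrevealed, and their deficits are independent, as Claim 3 requires.

For Claim 1, a column candidate must now be adjacent to $c_1$ as well as to $r_{j+h}$. A row candidate must be adjacent to $r_1$ as well as to $c_{j+g}$. We use (R3) with two prescribed neighbors outside $T$ instead of one, which only changes $H$.

For Claim 2, every position $(r,c)$ in (10) now lies in $R_1\times C_1$ and has $r\notin C_1$ or $c\notin R_1$. Its mirror image is therefore outside $R_1\times C_1$. Thus symmetry identifies no positions used for different $j$.

*Depth* 1. Here no detour is needed. By (R2) and (6), $|v_l|$ and $|w_l|$ are $O(L\sqrt l)$ for $l\le J$. Hence $|\alpha_1|+|\beta_1|=O(L)$, which is absorbed in (14).

The rest of the proof of Theorem 3.1 is unchanged. □

### 5.2. Sparse matrices.

A *sparse random matrix* has $n=2N$ columns and $m$ independent rows. Each row receives ones in four columns drawn independently and uniformly. For these matrices we obtain a counterpart of Theorem 4.1, following Feige's use of random constraints to prove hardness [14].

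In *noisy* 4-XOR we are given $m$ equations $x_{i_1}+\dots+x_{i_4}=b$ over $\mathbf F_2$, with independent uniform indices in $\{1,\dots,N\}$. The right sides are either uniform, or are the values under a hidden assignment, each flipped independently with probability $\eta$. The task is to tell the two cases apart. Hardness assumptions of this kind go back to [2], [14]. We know of no polynomial time test for $m\le N^{2-\varepsilon}$.

THEOREM 5.2. *For every $\eta\in(0,\frac12)$ there is a constant $\Delta$ with the following property. Let $m\ge\Delta n$, and suppose that an exact algorithm stops within $T$ steps with probability at least $\frac12$ on a sparse random matrix. Then a test running in time polynomial in $m+T$ distinguishes the two cases of noisy* 4-XOR *with advantage at least $\frac12-o(1)$.*

*Proof.* Index the columns by $\{1,\dots,N\}\times\mathbf F_2$. For each equation choose uniform bits $e_1,\dots,e_4$ with sum $b$, and create a row with ones in the columns $(i_1,e_1),\dots,(i_4,e_4)$.

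*Case* 1. The right sides are uniform. Then we obtain a sparse random matrix. Cut a column permutation into $Q$ consecutive blocks of nearly equal size, where $Q$ is a constant. For a row, let $\xi$ be the difference between the last and the first block number in which it has a one, divided by $Q$. The row stores $n(\xi+O(1/Q))$ entries.

The range of four uniform points in $[0,1]$ has mean $\frac35$, so $\mathbf E\xi=\frac35+O(1/Q)$. For a fixed assignment of columns to blocks, the average of $\xi$ over the rows falls $1/Q$ below its mean with probability at most $e^{-2m/Q^2}$. There are at most $Q^n$ assignments. If $m\ge Q^3n$, then with probability $1-o(1)$,
$$optstore(A)\ge\bigl(\tfrac35-O(1/Q)\bigr)mn.$$

*Case* 2. There is a hidden assignment $x$. Put the columns $(i,x_i)$ in the left half and the others in the right half. The number of a row's four choices that fall in the right half is even with probability $1-\eta$. Given its parity, the pattern of halves is uniform, and the positions within the halves are independent and uniform.

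The expected stored fraction of the row tends to $\frac3{10}$, $\frac58$ and $\frac23$ for the splits 4:0, 3:1 and 2:2. It therefore tends to $\frac{23}{40}$ for even parity and to $\frac{25}{40}$ for odd parity. With probability $1-o(1)$,
$$optstore(A)\le\Bigl(\frac35-\frac{1-2\eta}{40}+o(1)\Bigr)mn.$$

Choose $Q$ large enough to separate the two bounds, and let $\Delta=Q^3$. The test accepts if the algorithm stops within $T$ steps and its output stores more than a threshold between them. It accepts with probability at least $\frac12-o(1)$ in Case 1 and with probability $o(1)$ in Case 2. □

Theorem 5.2 concerns exact algorithms only. We leave open whether an algorithm that may occasionally err can find the optimum of a sparse random matrix in polynomial time.
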